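# Three Conditionally Independent Peers Simulate All Label-Invariant Verification, with the Exact Task Complexity for Even Panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong's DMI-Mechanism never sees the ground truth, yet in expectation it ranks agents by one function of the ground truth, a squared determinant. We ask how much of verification can be recovered in this way, and at what cost. We use the model of that result. Tasks are i.i.d. with a hidden truth among $C$ classes, and reports are independent given the truth. Each peer has an unknown confusion matrix, which includes her strategy and is the same on every task. She is *informative* if it is invertible.

Call a payment rule *label-invariant* if it uses the truths of $k\ge2$ tasks only through which of them are equal. We show that, given three informative peers and finitely many extra tasks, all such rules can be paid exactly in expectation, up to one common positive factor. Two informative peers do not suffice. If $m\ge4$ peers are informative and $m$ is even, the least number of extra tasks is exactly
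$$2C\left\lceil \frac{\lfloor k/2\rfloor}{m-2}\right\rceil .$$
We determine this number within a factor of 2 for odd $m\ge5$, and within a factor of $O(\sqrt C)$ for $m=3$. Label invariance is necessary, and $C-1$ gold tasks with distinct labels remove it.

The construction also characterizes information evaluation with at least three informative agents. The quantities that can be estimated without bias, up to an estimable positive factor, are exactly the ratios of label-invariant polynomials with positive denominator. For fixed $k$ and three well-conditioned peers, exact simulation can be done in polynomial time with polynomial relative variance.

## 1 Introduction

A designer who can check answers has many tools. She can pay for accuracy, score forecasts, settle wagers, and rank workers by any notion of quality. Peer prediction addresses the case where she cannot check, and it has mostly rebuilt these tools one at a time.

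A theorem of Kong [10] suggests that a general replacement may exist. Suppose that reports are independent given a hidden truth $G$, and that at least three agents are informative. Then differences of expected payments in her DMI-Mechanism are proportional to differences of $\mathrm{DMI}^2(\text{report};G)$, where DMI is the absolute determinant of the joint distribution. The identity is exact with $2C$ tasks. However, it covers a single measure, and that measure gives zero to anyone who completely confuses two of the classes. This leaves two questions.

- **Simulation:** which payment rules that use the ground truth can be paid without it?
- **Cost:** how many peers and how many tasks does this take?

We want a substitute for the ground truth that is

- *exact:* expected payments equal the verified payments times a factor, with no error term;
- *uniform:* the same factor serves every rule, so that comparisons between actions or agents are preserved;
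- *detail-free:* it uses no knowledge of the prior, of the peers' abilities or strategies, or of which peers are informative;
- *finite:* the number of tasks is fixed in advance.

The usual approach estimates the confusion matrices and inverts them. It is exact only in the limit of infinitely many tasks.

**Main contribution.** All results assume i.i.d. tasks, a known number $C$ of classes, conditional independence, and consistent strategies for the peers.

- **Simulation.** Three informative peers simulate every label-invariant rule, and two do not (Theorem 5.1). Hence every mechanism with label-invariant verification has a version without verification and with the same equilibria, provided that utilities are payments and the peers are not players (Corollary 5.2). With $C-1$ gold tasks of distinct labels, the same holds for all rules (Proposition 5.3).
- **Cost.** For every $C,k\ge2$ and every even number $m\ge4$ of informative peers, we find the optimal number of extra tasks exactly (Theorem 5.1). For example, $2C$ extra tasks are optimal whenever $k\le 2m-3$. For odd $m$ our bounds do not meet.
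- **Information evaluation.** We characterize what can be evaluated when three agents are informative (Theorem 6.2). Examples are the Rand index against the truth and, when every answer is used, the $\chi^2$ mutual information with the truth. Theorem 6.3 gives a polynomial variance bound for fixed $k$ and three well-conditioned peers.

**Main technical contribution.** We use a determinant as a test of the truth. Take $C$ reference tasks whose unknown truths are all different. Replace one of them by a task $t$ and compute a peer's determinant. By Cramer's rule, its expectation is a multiple of the indicator that $t$ has the same truth as the replaced task. With an even number of peers the unknown signs cancel. With three peers they do not, and we copy the reference tasks through a grid.

The lower bound lets two classes merge while their weights diverge with opposite signs. This leaves the set of probability distributions, but the simulator's polynomial identity still holds there. It forces the common factor to vanish to a high order, and counting degrees gives the $m-2$ in the formula.

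### 1.1 Roadmap

Section 2 discusses earlier work and Section 3 gives the model. Section 4 develops the determinant tests. Section 5 contains the simulator, the lower bound, and the consequences for mechanisms. Section 6 treats information evaluation. Section 7 concludes.

## 2 Related work

**Determinant mechanisms.** Our starting point is Kong [10], in particular the relative invariance of the determinant and the use of two batches to cancel its sign. Kong [11] constructs further polynomial information measures. Aznag et al. [2] show that squared DMI is the only one for binary reports and four or five samples. Kong [12] shows that every nonzero one has degree at least $2C$. Her proof uses nonnegativity to force second-order vanishing, and our parity argument is in the same spirit. These results concern monotone functions of the observed distribution, whereas our lower bound assumes no monotonicity. Frongillo [8] uses the conditional expectation of a determinant, as in our Lemma 4.1(1), to analyze joint-task deviations. Chen et al. [5] single out a Gram determinant as the reliability score whose ranking does not depend on the unknown experiment.

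**Surrogate scores.** Natarajan et al. [15] remove label noise with known rates from a loss function. Liu and Chen [14] apply this to binary scoring rules. They learn the rates from agreement among three reports, using one bit of prior knowledge. Their goal is the closest to ours, but their scores are exact only asymptotically.

| | What is reproduced | Exact with finitely many tasks |
|---|---|---|
| Surrogate scoring rules [14] | binary scoring rules | only if the noise rates are known |
| DMI scoring rule [10] | differences of $\mathrm{DMI}^2$ | yes, up to a factor |
| This paper | all label-invariant rules | yes, up to a factor |

**Latent classes and invariants.** The model is that of Dawid and Skene [6]. It is classical that three informative views identify it up to relabeling [13, 1], and spectral methods estimate it consistently [17]. The new points here are an exact finite-sample identity and its cost. Products of determinants over an even number of peers are the terms of Cayley's first hyperdeterminant [4]. Polynomials that noise merely rescales are called Markov invariants in phylogenetics [16]. Three-way tensor invariants need degree of order at least $C^{3/2}$ [3], and the grid designs used there suggested ours. The degeneration in our lower bound is the standard example of a tensor whose border rank is below its rank [7].

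## 3 Simulating Ground Truth in the Multi-task Setting

**Basic notation.** Let $C\ge2$ and $[C]=\{1,\dots,C\}$. For $g\in[C]^C$, let $\operatorname{sgn}(g)$ be the sign of $g$ if it is a permutation, and $0$ otherwise. A *statistic* is a possibly randomized function of the reports.

There are $n$ peers. Task $t$ has a hidden truth $G^t\in[C]$, and peer $j$ reports $Y_j^t\in[C]$. We call the pair $(j,t)$ a *cell*.

**Assumption 3.1 (Similar tasks).** The truths are i.i.d. from an unknown prior $\pi$ with positive entries.

**Assumption 3.2 (Conditional independence and consistent strategies).** Given all the truths, the reports in different cells are independent. Moreover $\Pr[Y_j^t=y\mid G^t=g]=A_j(g,y)$ for an unknown row-stochastic matrix $A_j$.

The matrix $A_j$ combines the peer's signal with her strategy. An *instance* is $\theta=(\pi,A_1,\dots,A_n)$. We write
$$z_j=\det A_j,\qquad \Pi=\pi_1\cdots\pi_C .$$
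Peer $j$ is *informative* if $z_j\ne0$. This is the information evaluation model of [10].

A function $f:[C]^k\to\mathbb R$ is *label-invariant* if $f(\rho(g_1),\dots,\rho(g_k))=f(g)$ for every permutation $\rho$ of $[C]$. For a fixed list of answers, examples include the accuracy under the best relabeling, the Rand index, and the empirical Shannon mutual information with the truths.

**Definition 3.3 (Simulator).** Let $n\ge m$. A *$(k,m)$-simulator with $e$ extra tasks* assigns to each label-invariant $f$ a statistic $K_f$ of the peers' reports on tasks $1,\dots,k+e$, such that
$$\mathbb E_\theta\big[K_f\mid (G^1,\dots,G^k)=g\big]=\lambda(\theta)\,f(g)\qquad\text{for all }\theta\text{ and }g. \tag{1}$$
The factor $\lambda$ does not depend on $f$ or $g$. It must be nonnegative on every instance, and positive whenever at least $m$ peers are informative.

Tasks $1,\dots,k$ are called *scored*. Nonnegativity ensures that no choice of strategies by the peers reverses an incentive. By defining $K_f$ on a basis, we may take it to be linear in $f$.

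## 4 Determinants as Tests of the Truth

For a tuple $\tau=(t_1,\dots,t_C)$ of distinct tasks, put $G^\tau=(G^{t_1},\dots,G^{t_C})$ and
$$D_j(\tau)=\operatorname{sgn}\big(Y_j^{t_1},\dots,Y_j^{t_C}\big).$$
Let $\tau[h\to t]$ be $\tau$ with its $h$-th entry replaced by $t$.

**Lemma 4.1.**

1. *(Relative invariance)* $\mathbb E[D_j(\tau)\mid \text{all truths}]=z_j\operatorname{sgn}(G^\tau)$.
2. *(Cramer's rule)* If $G^\tau$ is a permutation $\rho$, then $\operatorname{sgn}(G^{\tau[h\to t]})=\operatorname{sgn}(\rho)\,\mathbf 1[G^t=\rho(h)]$.

*Proof.* The statistic $D_j(\tau)$ is the determinant whose $h$-th row is the indicator vector of $Y_j^{t_h}$. Given the truths, these rows are independent with means $A_j(G^{t_h},\cdot)$. Multilinearity gives the first claim. For the second, the modified tuple has a repeated entry unless $G^t=\rho(h)$. ∎

Given the truths, statistics that read disjoint sets of cells are independent. We use this in every product below.

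For a partition $P$ of $[k]$, let $f_P(g)=1$ if $g$ is constant on each block of $P$, and $f_P(g)=0$ otherwise.

**Lemma 4.2.** The functions $f_P$ span the label-invariant functions. After reordering the tasks, each has the form
$$f_P(g)=\prod_{t\in S}\mathbf 1[g_t=g_{t+1}]\qquad\text{for some }S\subseteq[k-1].$$

*Proof.* A label-invariant function depends only on the partition of $[k]$ by equal values of $g$. The function $f_P$ is the sum of the indicators of the partitions at least as coarse as $P$. This system is unitriangular, so it can be inverted. For the second claim, order the tasks so that the blocks are intervals. ∎

We call the pairs $(t,t+1)$ with $t\in S$ the *links* of $P$. The next lemma tests one link using three peers.

**Lemma 4.3 (Three-peer equality test).** Let $a,b,c$ be distinct peers and let $s,t$ be tasks, possibly equal. There is a statistic $\mathrm{Eq}_{ab}(s,t)$ that reads the cells $(a,s)$ and $(b,t)$, and the cells of $a,b,c$ on at most $2C\lceil\sqrt C\rceil$ fresh tasks, such that
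$$\mathbb E[\mathrm{Eq}_{ab}(s,t)\mid G^s,G^t]=\mu_{ab}\,\mathbf 1[G^s=G^t].$$
The number $\mu_{ab}$ depends only on the instance and the three peers. It is nonzero if all three are informative.

*Proof.* We first define a *bundle*. Let $X,X'$ be tuples of $q$ tasks, and let $Q$ be a tuple of $C-q$ fresh tasks. For distinct peers $i,j$ put
$$\mathrm{Bun}_{ij}(X,X')=D_i(X,Q)\,D_j(X',Q).$$
Condition on the truths outside $Q$. By Lemma 4.1, the expectation is zero unless $G^X$ has distinct entries and $G^{X'}$ is a rearrangement of it. If $G^{X'}=G^X$ has distinct entries, then $G^Q$ must list the remaining classes, and the expectation is
$$z_iz_j\,(C-q)!\;\Pi\Big/\prod_{x\in X}\pi_{G^x}. \tag{2}$$

Now take fresh tuples $R=(r_1,\dots,r_{C-1})$ and $R'=(r'_1,\dots,r'_{C-1})$. Place the indices $1,\dots,C-1$ at distinct points of a grid with $n_1$ nonempty rows and $n_2$ nonempty columns, where $n_1,n_2\le\lceil\sqrt C\rceil$. For a row or column $I$, let $R_I$ and $R'_I$ be the corresponding subtuples. Define
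$$\mathrm{Eq}_{ab}(s,t)=D_a(s,R)\,D_b(t,R')\prod_{\text{rows }I}\mathrm{Bun}_{bc}(R_I,R'_I)\prod_{\text{columns }I}\mathrm{Bun}_{ca}(R_I,R'_I),$$
where each bundle has its own fresh tasks.

Task $r_h$ is read by $a$, by $b$ in its row bundle, and by $c$ in its column bundle. Task $r_h'$ is read by $b$, by $c$ in its row bundle, and by $a$ in its column bundle. So no cell is read twice. The number of fresh tasks is
$$2(C-1)+\big(n_1C-(C-1)\big)+\big(n_2C-(C-1)\big)=(n_1+n_2)C.$$

Condition on the truths of $s,t,R,R'$, and suppose that the expectation is nonzero. The first factor forces $(G^s,G^R)$ to be a permutation. The bundles force $G^{r'_h}$ to occur among the truths of $R$ both in the row of $h$ and in the column of $h$. These truths are distinct, so $G^{r'_h}=G^{r_h}$. The second factor then forces $G^t=G^s$.

Conversely, if $G^s=G^t$, there are $(C-1)!$ such values of $G^R=G^{R'}$. For each, the signs of the first two factors agree. Each has probability $\prod_h\pi_{G^{r_h}}^2$, and this cancels the denominators in (2), because every index lies in one row and one column. Therefore the claim holds with
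$$\mu_{ab}=\kappa\,\Pi^{n_1+n_2}\,z_az_b\,(z_bz_c)^{n_1}(z_cz_a)^{n_2},$$
where $\kappa$ is a positive integer depending only on the grid. ∎

## 5 The Cramer Simulator

For $m\ge3$ put
$$B(k,m)=2C\left\lceil\frac{\lfloor k/2\rfloor}{m-2}\right\rceil .$$
Throughout, $d=2\lfloor k/2\rfloor$. This is the least even integer that is at least $k-1$.

**Cramer Simulator.** Let $m\ge4$ be even and let $L=B(k,m)/C$. Then $L$ is even and $L(m-2)\ge k-1$. We define the statistic for $f_P$, with the tasks ordered as in Lemma 4.2. Fix a *panel* of $m$ peers and number them $1,\dots,m$.

- **References.** Split the extra tasks into $L$ tuples $R_1,\dots,R_L$ of length $C$.
- **Windows.** In window $\ell\in[L]$, assign to peer $j\le m-1$ the scored task $t_{\ell j}=(\ell-1)(m-2)+j$, provided that this number is at most $k$. Let $J_\ell$ be the set of peers who receive a task. Peer $m$ never receives one. Each link lies in exactly one window. For $h\in[C]^{J_\ell}$, let $\varphi_\ell(h)=1$ if $h_j=h_{j+1}$ whenever $(t_{\ell j},t_{\ell,j+1})$ is a link in window $\ell$, and let $\varphi_\ell(h)=0$ otherwise.
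- **Statistic.** Compute
$$W_\ell=\sum_{h\in[C]^{J_\ell}}\varphi_\ell(h)\prod_{j\in J_\ell}D_j\big(R_\ell[h_j\to t_{\ell j}]\big)\prod_{j\in[m]\setminus J_\ell}D_j(R_\ell).$$

The statistic $K_{f_P}$ is the sum of $W_1\cdots W_L$ over all panels.

For example, with $C=2$, four peers and scored tasks $s,t$, the statistic for $\mathbf 1[G^s=G^t]$ is
$$\big[D_1(s,r_2)D_2(t,r_2)+D_1(r_1,s)D_2(r_1,t)\big]\,D_3(r_1,r_2)\,D_4(r_1,r_2)\prod_{j=1}^4D_j(r_3,r_4).$$

**Theorem 5.1 (Main Theorem).** Let $C,k\ge2$ and $n\ge m\ge1$. Under Assumptions 3.1 and 3.2:

1. If $m\le2$, there is no $(k,m)$-simulator with finitely many extra tasks.
2. If $m\ge3$, every $(k,m)$-simulator has at least $B(k,m)$ extra tasks.
3. If $m\ge4$ is even, the Cramer Simulator is a $(k,m)$-simulator with exactly $B(k,m)$ extra tasks.
4. If $m\ge5$ is odd, $B(k,m-1)\le2B(k,m)$ extra tasks suffice. If $m=3$, then $d\,(2C\lceil\sqrt C\rceil+1)$ extra tasks suffice.

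Some particular functions are cheaper. For $k=2C$, one peer and no extra tasks simulate $\operatorname{sgn}(g_1,\dots,g_C)\operatorname{sgn}(g_{C+1},\dots,g_{2C})$ with factor $z_j^2$. This is the identity behind the DMI scoring rule. In contrast, the proof below shows that two peers cannot simulate even $\mathbf 1[g_1=g_2]$.

### 5.1 Upper bounds

*Proof of Theorem 5.1, parts 3 and 4.* By Lemma 4.2 it suffices to simulate every $f_P$ with the same factor.

Let $m$ be even, fix a panel, and condition on all truths. Each term of $W_\ell$ contains one determinant per peer, so its expectation factorizes. The factor $D_m(R_\ell)$ has expectation zero unless $G^{R_\ell}$ is a permutation $\rho$. In that case Lemma 4.1 leaves only the term $h_j=\rho^{-1}(G^{t_{\ell j}})$. Since $m$ is even and $\varphi_\ell$ is label-invariant, the expectation of $W_\ell$ is then
$$z_1\cdots z_m\;\varphi_\ell\big((G^{t_{\ell j}})_{j\in J_\ell}\big).$$

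Different windows read disjoint cells, because $j$ and $t_{\ell j}$ determine $\ell$. The tuples $G^{R_\ell}$ are independent of each other and of the scored truths, and each is a permutation with probability $C!\,\Pi$. Hence
$$\mathbb E[W_1\cdots W_L\mid G^1,\dots,G^k]=(C!\,\Pi\,z_1\cdots z_m)^L\,f_P(G^1,\dots,G^k). \tag{3}$$
As $L$ is even, the factor is nonnegative. It is positive if the whole panel is informative. Summing over panels proves part 3.

For odd $m\ge5$, use panels of size $m-1$. The stated inequality follows from $m-2\le2(m-3)$.

For $m=3$, fix a panel $\{a,b,c\}$. Multiply the statistics $\mathrm{Eq}_{ab}(t,t+1)$ over $t\in S$, each with its own fresh tasks. Then multiply by $d-|S|$ statistics $\mathrm{Eq}_{ab}(u,u)$, each on entirely fresh tasks. Every scored task is read at most once by $a$ and at most once by $b$. So the conditional expectation is $\mu_{ab}^d f_P$, with $d$ even. Sum over panels, reusing the same tasks. ∎

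### 5.2 Lower bound

*Proof of Theorem 5.1, parts 1 and 2.* We may assume $n=m$, by letting the other peers always report 1. We use only the function
$$f(g)=\mathbf 1[g_1=\dots=g_d].$$
Averaging over internal randomness, we may also assume that $K=K_f$ is deterministic.

**A polynomial identity.** Let $u_g=A_1(g,\cdot)\otimes\dots\otimes A_m(g,\cdot)$ be the law of the reports on a task with truth $g$, and let $U=\sum_g\pi_gu_g$. For vectors $v_1,\dots,v_k,Z$ indexed by $[C]^m$, define
$$\Phi(v_1,\dots,v_k;Z)=\sum_{y^1,\dots,y^{k+e}}K(y^1,\dots,y^{k+e})\prod_{t\le k}v_t(y^t)\prod_{t>k}Z(y^t).$$
This is linear in each $v_t$ and homogeneous of degree $e$ in $Z$.

On instances, $\lambda=\Phi(u_1,\dots,u_1;U)$. Use this formula to extend $\lambda$ to all $\pi\in\mathbb R^C$ and all real matrices with row sums one. Then $\lambda$ is a nonzero polynomial, homogeneous of degree $e$ in $\pi$. By (1) and homogeneity,
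$$\Phi(u_{g_1},\dots,u_{g_k};U)=f(g)\,\lambda \tag{4}$$
holds on an open set, and therefore identically.

Taking $g$ constant in (4) shows that $\lambda$ is unchanged when the classes are permuted. Let $\alpha$ be the largest integer such that $\pi_2^\alpha$ divides $\lambda$. By symmetry $\Pi^\alpha$ divides $\lambda$, so
$$e\ge\alpha C. \tag{5}$$

**The lowest coefficient.** Let $\lambda_0\neq0$ be the coefficient of $\pi_2^\alpha$ in $\lambda$. It is homogeneous of degree $\alpha$ in $u_2$, so it has degree at most $\alpha$ in the second row of each $A_j$. Letting $\pi_2\downarrow0$ shows that $\lambda_0\ge0$ when the other $\pi_g$ are positive and the $A_j$ are stochastic.

Fix positive values of $\pi_g$ and positive probability vectors $A_j(g,\cdot)$, for all $g\ne2$, such that $\lambda_0$ remains a nonzero polynomial in the second rows. Write
$$A_j(2,\cdot)=A_j(1,\cdot)+\xi_j,$$
where the entries of $\xi_j$ sum to zero. Then $\lambda_0$ becomes a polynomial $H(\xi_1,\dots,\xi_m)$. It is nonzero, it is nonnegative near the origin, and it has degree at most $\alpha$ in each block $\xi_j$.

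**Claim.** $H$ vanishes to order at least $d+2\alpha$ at the origin.

We first finish the proof from the claim. Let $H_*$ be the nonzero homogeneous component of $H$ of lowest degree. It is a limit of positive multiples of $H(\eta\xi)$ as $\eta\downarrow0$, so it is nonnegative everywhere. Its degree in each block is therefore even. Otherwise, multiplying that block by a large number of suitable sign would give a negative value.

So $H_*$ has degree at most $\beta=2\lfloor\alpha/2\rfloor$ in each block, and
$$d+2\beta\;\le\; d+2\alpha\;\le\;\deg H_*\;\le\; m\beta .$$
Thus $(m-2)\beta\ge d>0$. This is impossible for $m\le2$. For $m\ge3$, the integer $\beta/2$ is at least $\lfloor k/2\rfloor/(m-2)$, and (5) gives $e\ge\beta C\ge B(k,m)$.

**Proof of the claim.** Fix $\xi$, and set the second row of $A_j$ to $A_j(1,\cdot)+\eta\xi_j$. Let $\pi_1=x$ and $\pi_2=y$ vary, and keep the other parameters fixed. Then $\lambda$ is a polynomial $F(x,y,\eta)$ that is divisible by $(xy)^\alpha$. Its coefficient of $y^\alpha$, at the value of $\pi_1$ fixed above, is $H(\eta\xi)$. So it suffices to show that $\eta^{d+2\alpha}$ divides $F$.

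We have $u_2=u_1+\eta\,w(\eta)$ for a polynomial vector $w$. Hence
$$U=(x+y)\,u_1+\eta y\,w(\eta)+U_0,$$
where $U_0$ is constant. Put $u_2-u_1$ in the first $d$ arguments of $\Phi$, and $u_1$ in the remaining scored argument if there is one. Expand by linearity and apply (4). Only the two constant tuples contribute, and they have the same sign because $d$ is even. So the result is $2F$. Consequently
$$F(x,y,\eta)=\eta^d\,\Psi(x+y,\ \eta y,\ \eta)$$
for some polynomial $\Psi(p,q,\eta)$.

For $\eta\ne0$, the substitution $p=x+y$, $q=\eta y$ has inverse $y=q/\eta$, $x=(\eta p-q)/\eta$. Since $(xy)^\alpha$ divides $F$, clearing denominators shows that $q^\alpha(\eta p-q)^\alpha$ divides $\eta^N\Psi$ in $\mathbb R[p,q,\eta]$ for some $N$. The prime $\eta$ does not divide $q(\eta p-q)$. Hence $q^\alpha(\eta p-q)^\alpha$ divides $\Psi$.

Finally, the substitution turns $q(\eta p-q)$ into $\eta^2xy$. Therefore $\eta^{d+2\alpha}$ divides $F$. ∎

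### 5.3 Mechanisms with verification

Consider players who are not peers. They receive arbitrary signals which, given $G^1,\dots,G^k$, are independent of the peers' reports. They then choose a profile $r$ of actions. A *mechanism with verification* pays player $i$ an amount $w_i(r,G^1,\dots,G^k)$. The players need not use consistent strategies, and their signals may be correlated with one another.

**Corollary 5.2.** Suppose that every $w_i(r,\cdot)$ is label-invariant, and pay $K_{w_i(r,\cdot)}$ instead, using a $(k,m)$-simulator. On every instance, each interim expected payment under each strategy profile is multiplied by $\lambda(\theta)$. If at least $m$ peers are informative and utilities are payments, the two games have the same dominant strategies and the same equilibria. If the original payments always sum to zero, so do the new ones.

*Proof.* Condition on the signals, the actions and the scored truths, and apply (1). The last claim follows from linearity in $f$. ∎

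The peers themselves can be paid by the DMI-Mechanism on the extra tasks, of which there are at least $2C$. Honest reporting is then dominant for them among consistent strategies [10].

A *gold task* is one whose truth is known to the designer. The peers answer it like any other task.

**Proposition 5.3.** With $C-1$ gold tasks of distinct labels, a $(k+C-1,m)$-simulator achieves (1) for every function $f:[C]^k\to\mathbb R$. Conversely, suppose that (1) holds for $f$, with a factor as in Definition 3.3. Then $f$ is invariant under every permutation that fixes all gold labels. In particular, without gold tasks, $f$ is label-invariant.

*Proof.* Say that the gold labels are $1,\dots,C-1$. For $h\in[C]^{C-1}$ with distinct entries, let $\rho_h$ be the permutation that starts with $h$, and put $\tilde f(h,g)=f(\rho_h^{-1}g)$. Put $\tilde f(h,g)=0$ for all other $h$. The function $\tilde f$ is label-invariant, and it equals $f(g)$ when $h$ lists the gold labels. Simulate it, counting the gold tasks as scored.

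For the converse, let $\rho$ fix the gold labels. Take an instance $\theta$ in which all peers are informative, and let $\theta'$ be obtained by renaming each class $g$ as $\rho(g)$. The reports have the same law given $g$ under $\theta$ as given $\rho g$ under $\theta'$. So $\lambda(\theta)f(g)=\lambda(\theta')f(\rho g)$, with both factors positive. Since $\rho$ has finite order, $f(\rho g)=f(g)$. ∎

## 6 The Simulator as a Scoring Rule

We now evaluate the $n$ peers themselves, with no outside panel. Let $U_i(g,y)=\pi_gA_i(g,y)$ be the joint law of the truth and the report of agent $i$. A polynomial in $\theta$ is *label-invariant* if it is unchanged when one permutation is applied to the entries of $\pi$ and to the rows of every $A_j$.

**Example (Peer grading).** Students sort essays into $C$ grades. A natural measure of a student's quality is her Rand index: the probability that, for two random essays, she is right about whether they deserve the same grade. It is a label-invariant quadratic polynomial in $U_i$. Two students who cannot tell the top two grades apart both have DMI zero, but their Rand indices may be very different.

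**Definition 6.1.** Let $\Theta$ be a set of instances. A function $F:\Theta\to\mathbb R$ is *evaluable* if there are statistics $s,s_0$ on finitely many tasks such that $\mathbb E_\theta s_0>0$ and $\mathbb E_\theta s=F(\theta)\,\mathbb E_\theta s_0$ for all $\theta\in\Theta$.

**Theorem 6.2 (Information Evaluation).** Suppose that every instance in $\Theta$ has at least three informative agents.

1. A function is evaluable if and only if it is a ratio of label-invariant polynomials whose denominator is positive on $\Theta$. Any finitely many evaluable functions can share one statistic $s_0$.
2. Let $Q(U_i)$ be a label-invariant polynomial of degree at most $k$ in $U_i$, where $k\ge2$. There are scores $s_1,\dots,s_n$ on $O(kC^{3/2})$ tasks such that, on $\Theta$,
$$\mathbb E_\theta s_i=\Lambda(\theta)\,Q(U_i)\quad\text{for all }i,\qquad\Lambda(\theta)>0 .$$
If every instance in $\Theta$ has at least four informative agents, $k+B(k,4)$ tasks suffice.

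Thus $2C+2$ essays rank all students by Rand index in expectation, provided that four of them are informative. Part 1 also covers the $\chi^2$ mutual information
$$\sum_{g,y}\frac{U_i(g,y)^2}{\pi_g\Pr[Y_i=y]}-1,$$
on instances where each agent uses every answer. This measure vanishes only when the report is independent of the truth. Shannon mutual information is not rational, so it is not evaluable on any nonempty open set of instances.

The factor $\Lambda$ may depend on the evaluated agent's own strategy. So Theorem 6.2 is a statement about ranking, while Corollary 5.2 is the statement about incentives.

*Proof.* The expectation of any statistic is a label-invariant polynomial. This proves necessity in part 1.

For sufficiency, pass to a common denominator. It is then enough to estimate finitely many label-invariant polynomials up to one factor that is positive on $\Theta$. After multiplication by a common power of $\Pi$, they are polynomials in the entries of $U_1,\dots,U_n$. Since the entries of each $U_i$ sum to one, we may take them to be homogeneous of a common degree $k\ge2$. Averaging over relabelings writes each as a linear combination of expressions
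$$\sum_\rho\prod_{t=1}^kU_{i_t}(\rho(g_t),y_t)=\mathbb E\Big[f(G^1,\dots,G^k)\prod_{t=1}^k\mathbf 1[Y^t_{i_t}=y_t]\Big].$$
Here $f(g')$ counts the permutations $\rho$ with $g'=\rho g$, so $f$ is label-invariant. By Lemma 4.2 we may replace $f$ by some $f_P$. It remains to simulate $f_P$ without reading the cells $(i_t,t)$.

Fix a panel of three agents. Every scored task has at least two free cells in the panel. Process the links from left to right. At the link $(t,t+1)$, task $t$ still has a free cell $(a,t)$, since at most one earlier link has used this task. Task $t+1$ has two free cells, so it has a free cell $(b,t+1)$ with $b\ne a$. Use $\mathrm{Eq}_{ab}(t,t+1)$.

Next, multiply by statistics $\mathrm{Eq}_{ab}(u,u)$ on fresh tasks until each of the six ordered pairs $(a,b)$ has been used exactly $d$ times. The resulting factor is $\prod_{a\ne b}\mu_{ab}^d$. It does not depend on $P$ or on the agents $i_t$. It is nonnegative, and it is positive for an informative panel. Summing over panels proves part 1.

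In part 2, no power of $\Pi$ is needed. All terms, agents and panels can use the same $k+6d\,(2C\lceil\sqrt C\rceil+1)$ tasks. With four informative agents, use the Cramer Simulator instead. When scoring agent $i$, number her last in every panel that contains her. Her cells on the scored tasks are then never read by the simulator, and the factor in (3) does not depend on the numbering. ∎

### 6.1 Concentration Bound Analysis

At the minimum number of tasks, the factor in (3) is exponentially small in $C$, and the statistics are very noisy. More tasks reduce the noise without any loss of exactness. Call an instance with three peers *$\sigma$-conditioned* if every $\pi_g$ and every singular value of $A_1,A_2,A_3$ is at least $\sigma$. This forces $\sigma\le1/C$.

**Theorem 6.3.** Let $n=3$, $k\ge2$ and $N\ge2C^2d$. There is a $(k,3)$-simulator with $N$ extra tasks in which each $f_P$ has a statistic $K_P$ computable with $\mathrm{poly}(C,k,N)$ arithmetic operations. There is an absolute constant $c_0$ such that, on every $\sigma$-conditioned instance with $N\ge(k/\sigma)^{c_0}$,
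$$\mathbb E[K_P^2\mid G^1,\dots,G^k]\le17\,(2/\sigma^2)^{2k-2}\,\lambda^2 .$$
The simulator does not depend on $\sigma$, and (1) holds on all instances.

For example, take two agents outside a $\sigma$-conditioned panel, whose Rand indices differ by $\varepsilon$. Averaging independent repetitions and applying Chebyshev's inequality ranks them correctly with probability $1-\delta$, using $\mathrm{poly}(1/\sigma)/(\varepsilon^2\delta)$ tasks. The corresponding bound for the DMI score in [10] contains a factor $C!$.

*Proof.* For a complex $C\times C\times C$ array $Z$, let $Z_{23}(y,z)=\sum_xZ(x,y,z)$ and $Z_{31}(z,x)=\sum_yZ(x,y,z)$. Define
$$M(Z)(x,y')=\sum_{y,z,x',z'}Z(x,y,z)\,Z(x',y',z')\,\operatorname{adj}(Z_{23})(z',y)\,\operatorname{adj}(Z_{31})(x',z),$$
$$\gamma(Z)=\det Z_{23}\,\det Z_{31},\qquad V(Z)=\gamma(Z)\operatorname{adj}M(Z),\qquad\nu(Z)=\det M(Z).$$
The polynomial $\nu$ and the entries of $V$ are homogeneous of degree $2C^2$.

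Let $U$ be the law of the three reports on one task. If the peers are informative, then
$$A_3U_{23}^{-1}A_2^\top=A_1U_{31}^{-1}A_3^\top=\operatorname{diag}(\pi)^{-1}.$$
Substituting into the definition of $M$ gives $M(U)=\gamma(U)A_1^\top A_2$. Hence
$$A_2V(U)A_1^\top=\nu(U)\,I,\qquad \nu(U)=\gamma(U)^Cz_1z_2,\qquad\gamma(U)=\Pi^2z_1z_2z_3^2 . \tag{6}$$
By continuity, (6) holds on every instance. Put
$$p(Z)=\nu(Z)^{d-|S|}\prod_{t\in S}V(Z)\big(Y_2^{t+1},Y_1^t\big).$$
This is homogeneous of degree $q=2C^2d$ in $Z$. By (6), the expectation of $p(U)$ given the scored truths is $\nu(U)^df_P$.

To estimate $p(U)$ without bias, we use random phases, in the spirit of polarization formulas for the permanent [9]. For each extra task $t$, independently draw $\omega_t=2e^{\mathrm i\phi}$, where $\phi\in[0,2\pi)$ has density proportional to $1+\cos\phi$. Then $\mathbb E\omega_t=1$, and $\mathbb E\omega_t^j=0$ for all $j\ge2$. Let $I_t$ be the indicator array of the three reports on task $t$, and set
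$$Z=\frac1N\sum_t\omega_tI_t,\qquad K_P=\operatorname{Re}\,p(Z).$$
Expand $p(Z)$ multilinearly. Terms that repeat a task have mean zero. So, given the scored tasks, $\mathbb E\,p(Z)=\kappa\,p(U)$ with $\kappa=\prod_{i<q}(1-i/N)>0$. Thus (1) holds with $\lambda=\kappa\,\nu(U)^d$, which is nonnegative and is positive for informative peers. The computation consists of sums, determinants and adjugates. Appendix A proves the second moment bound. ∎

## 7 Conclusion and Discussion

In the conditionally independent model with consistent peers, the DMI scoring identity is one case of a general fact. Three informative peers reproduce every label-invariant use of the ground truth exactly, up to a common factor. For an even number $m\ge4$ of informative peers, the cost is exactly $B(k,m)$ extra tasks.

The results have limits. The factor $\lambda$ is unknown to the designer and can be very small, which matters when effort is costly. Realized payments can be negative. We also do not determine the exact cost for odd $m$. The most interesting open case is $m=3$, $k=2$, where it lies between $2C$ and $O(C^{3/2})$. A superlinear lower bound would show that a fourth peer saves more than a constant factor. Another direction is to find the cheapest simulator for a given function $f$, since the determinant itself needs only one peer.

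## A Additional proof

*Proof of the second moment bound in Theorem 6.3.* Write $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|$ for the operator norm. Always $\|Z\|_1\le2$. For $c_0$ large enough we have $N\ge q^2$, so $\kappa\ge1/2$. Put $r=c\,\sigma^{11}/(C^2d)$, where $c$ is a small absolute constant.

**The case $\|Z-U\|_1\le r$.** The matrices $U_{23}$ and $U_{31}$ have least singular value at least $\sigma^3$, and each is perturbed by at most $r$ in operator norm. So the inverses of $Z_{23}$ and $Z_{31}$ have norm at most $2\sigma^{-3}$. They differ from the inverses of $U_{23}$ and $U_{31}$ by at most $2r\sigma^{-6}$.

Let $\Gamma(Z)=M(Z)/\gamma(Z)$. It is given by the formula for $M$ with inverses in place of adjugates. Changing its four factors one at a time gives
$$\|\Gamma(Z)-\Gamma(U)\|_1=O(r\sigma^{-9}).$$
The matrix $\Gamma(U)=A_1^\top A_2$ has least singular value at least $\sigma^2$. For small $c$, it follows that $\|\Gamma(Z)^{-1}\|\le2/\sigma^2$.

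We have $\nu=\gamma^C\det\Gamma$, and $|\det(I+E)|\le(1+\|E\|)^C$ for every $C\times C$ matrix $E$. Therefore
$$\left|\frac{\nu(Z)}{\nu(U)}\right|^d\le(1+r\sigma^{-3})^{2C^2d}\,\big(1+O(r\sigma^{-11})\big)^{Cd}\le2 .$$
Since $V(Z)=\nu(Z)\Gamma(Z)^{-1}$ and $|S|\le k-1$,
$$|K_P|\le2\,\nu(U)^d\,(2/\sigma^2)^{k-1}\le4\lambda\,(2/\sigma^2)^{k-1}.$$

**The case $\|Z-U\|_1>r$.** The real and imaginary parts of each entry of $Z$ are averages of $N$ independent variables in $[-2,2]$, and $\mathbb EZ=U$. By Hoeffding's inequality, this case has probability at most
$$4C^3\exp\big(-Nr^2/(32C^6)\big).$$

A matrix $E$ has determinant at most $\|E\|_1^C$, and cofactors at most $\|E\|_1^{C-1}$, in absolute value. Hence $\|M(Z)\|_1\le4^C$, and $\nu(Z)$ and the entries of $V(Z)$ are at most $4^{C^2}$ in absolute value. So $|K_P|\le4^{C^2d}$ always.

On the other hand, (6) gives $|\nu(U)|\ge\sigma^{6C^2+2C}\ge\sigma^{7C^2}$, and so $\lambda\ge\frac12\sigma^{7C^2d}$. Recall that $C\le1/\sigma$ and $d\le k$. For a large enough absolute constant $c_0$, the condition $N\ge(k/\sigma)^{c_0}$ therefore makes this case contribute at most $\lambda^2$ to the second moment.

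Adding the two cases gives the bound. ∎
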